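\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\orb}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\steer}{\rightsquigarrow}
\newcommand{\hc}{\mathrm{h.c.}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{Hamiltonian variational ansatz at size-independent depth:\\
local completeness of the XYZ and mixed-field Ising circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed depth, the gradients of the Hamiltonian variational ansatz (HVA) do not decay with the number of qubits.
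Whether such circuits can also solve the ground-state problem is much less clear, since controllability arguments use depths that grow with the system and adiabatic arguments need a gap.
We answer this question for the XYZ ansatz and the mixed-field Ising ansatz on hypercubic lattices of any dimension, with spatially uniform layers and a separate angle for each lattice axis.
We prove that these circuits locally approximate \emph{every} state that shares their symmetries, at a depth independent of the system size.
They therefore reach the ground-state energy density of every finite-range Hamiltonian with those symmetries, gapped or not, to any fixed accuracy.
For the Ising ansatz, and for the XYZ ansatz with a field layer, we also prove that a size-independent number of extra blocks connects any given circuit to a nearly optimal one, along a path with an arbitrarily small barrier in energy density.
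These are existence results: we give no explicit bound on the depth and no guarantee for gradient descent.
\end{abstract}

\section{Introduction}

A variational quantum eigensolver needs a circuit that can be trained and that contains a good approximation of the ground state.
The Hamiltonian variational ansatz (HVA)~\cite{wecker}, a relative of the quantum approximate optimization algorithm (QAOA)~\cite{qaoa}, is a standard candidate.
It alternates evolutions under a few parts of the Hamiltonian, and all gates in a layer share one angle.

Deep instances of the HVA can have barren plateaus, where gradients are exponentially small in the number of qubits $N$~\cite{mcclean,wiersema}.
Park and Killoran~\cite{pk} proved that a large gradient at the identity survives while the angles sum to at most $\Theta(1/N)$, and Mhiri et al.~\cite{mhiri} obtained variance bounds on more general small patches.
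A total angle $O(1/N)$, however, changes the energy density by only $O(1/N)$.
Reference~\cite{pk} accordingly raises the question of whether an ansatz without barren plateaus can solve a complex problem.

The question has a sharp form.
At a fixed depth $p$, the energy-density landscape stops depending on $N$ once the system is larger than the light cone~\cite{mele}, so its gradients do not decay.
Does the minimum of this landscape tend to the ground-state energy density if we take $N\to\infty$ first and $p\to\infty$ afterwards?

Most earlier results concern the opposite order of limits.
This is the case for convergence proofs at fixed $N$~\cite{qaoa,kannan} and for universality under global control~\cite{raussendorf,vollbrecht,lloyd,hu}, where sites are addressed by means of a boundary, a pointer or a non-uniform field.
The many-body adiabatic theorem~\cite{bachmann} is uniform in $N$ but requires a gapped path.
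There are also reasons to expect a negative answer.
Uniform nearest-neighbor controls cannot generate all translation-invariant Hamiltonians~\cite{kraus}, and constant-depth QAOA stays away from the optimum on some expander graphs~\cite{bravyi}.
The closest positive result that we know is the recent proof that QAOA attains the ground-state energy of the Sherrington--Kirkpatrick model when $N\to\infty$ first~\cite{sk}.
It concerns one classical mean-field model and, like ours, gives no bound on the depth.
An older analogue is the density of pure matrix product states among the translation-invariant states of a chain~\cite{fnw}.

In this paper, we prove that the answer is positive for the XYZ and mixed-field Ising ans\"atze on $\Z^D$, provided that each axis has its own angles.
For $D=1$ these are exactly the two circuits considered in Ref.~\cite{pk}.
In fact, symmetry is the only restriction on the local properties of their output (Theorem~\ref{thm:complete}).
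In particular, the XYZ ansatz started from the N\'eel state reaches the ground-state energy density of the Heisenberg model in every dimension.

For the versions that contain a field layer we prove more (Theorem~\ref{thm:path}).
After adding a size-independent number of blocks, one can move the parameters continuously so that the state approximately follows the straight line from the current state to any symmetric target.
Every valley of the energy-density landscape can thus be left over an arbitrarily low barrier.
This contrasts with the traps of generic shallow circuits~\cite{anschuetz}, and with the usual overparameterization threshold, which is set by the dimension of the dynamical Lie algebra~\cite{larocca}.
A connectivity result of a similar kind is known for wide neural networks~\cite{freeman}.

The difficulty is that uniform layers cannot cut the lattice into blocks.
We let the state supply the missing reference frame.
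The circuit first creates rare, large domains with a periodic pattern.
Long-range couplings generated by the layers then turn this pattern into a periodic control field, through a mean-field limit in the spirit of Ref.~\cite{hepp}.
This prepares an arbitrary symmetric state with a small weight, and the invertibility of the circuit lets us raise the weight to one.

Section~\ref{sec:prelim} fixes the setting.
We construct the periodic controls in Sec.~\ref{sec:control} and the periodic domains in Sec.~\ref{sec:seed}.
Section~\ref{sec:main} combines them into the two theorems, and Sec.~\ref{sec:vqe} applies these to the variational eigensolver.
Open problems are discussed in Sec.~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Circuits and states}

The HVA of depth $p$ with layers $H^{(1)},\dots,H^{(q)}$ is
\begin{equation}
U(\theta)=\prod_{i=p}^{1}\bigl[e^{-i\theta_{i,q}H^{(q)}}\cdots e^{-i\theta_{i,1}H^{(1)}}\bigr].
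\end{equation}
Each bracket is a block.
We place a qubit on each site of $\Z^D$, write $X,Y,Z$ for $\sigma^x,\sigma^y,\sigma^z$, and set $\sigma^\pm=(X\pm iY)/2$.
For $\alpha\in\{x,y,z\}$ and each axis $\mu$, let
\begin{equation}
H^\alpha_\mu=\sum_j\sigma^\alpha_j\sigma^\alpha_{j+e_\mu},\qquad F^\alpha=\sum_j\sigma^\alpha_j .
\end{equation}
We study three ans\"atze.
\begin{center}
\begin{tabular}{llll}
 & layers & initial state & internal symmetries\\ \hline
(A1) XYZ & $H^x_\mu,H^y_\mu,H^z_\mu$ & N\'eel & $\prod X,\ \prod Y,\ \prod Z$\\
(A2) XYZ with a field & $H^x_\mu,H^y_\mu,H^z_\mu,F^z$ & $|0\cdots0\rangle$ & $\prod Z$\\
(A3) mixed-field Ising & $H^z_\mu,F^x,F^z$ & $|{+}\cdots{+}\rangle$ & none
\end{tabular}
\end{center}
As in Ref.~\cite{pk}, the N\'eel state is the equal superposition of the two antiferromagnetic configurations.
Locally it equals their equal mixture.

We work on the infinite lattice and write $\omega_\theta$ for the output state.
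On a finite region $\Lambda$, this state agrees exactly with the output on any torus whose side is even and larger than the light cone of $\Lambda$.
Let $\|\omega\|_\Lambda$ be the supremum of $|\omega(O)|$ over operators $O$ supported in $\Lambda$ with $\|O\|\le1$, and let $\|\omega\|=\sup_\Lambda\|\omega\|_\Lambda$.
Convergence of states always means convergence of local expectation values.
The set of states is then compact and metrizable.

A state is \emph{symmetric} if it is invariant under translations, the reflections $j_\mu\mapsto-j_\mu$, and the internal symmetries.
We denote the set of symmetric states by $\Sym$.
Every $\omega_\theta$ lies in $\Sym$, and every circuit maps $\Sym$ onto itself.

\subsection{Slabs and flows}

The proof is an induction on the number of infinite directions.
A \emph{slab} is a lattice $\mathcal B\times\Z^d$, where $\mathcal B$ is a finite box in $\Z^{D-d}$.
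For $b\in\mathcal B$, let $F_b$ be the sum of $Z$ over the \emph{sheet} $\{b\}\times\Z^d$.
The layers of the slab ansatz are all the $F_b$ and all the $H^\alpha_\mu$, restricted to the bonds of the slab.
Its initial state is the \emph{vacuum} $\omega_0=|0\cdots0\rangle\langle0\cdots0|$, and its internal symmetry is $\prod Z$.
A second version has the additional layer $F^x$ and no internal symmetry.
We treat both versions together.
In the definition of $\Sym$ for a slab, translations and reflections refer to the infinite axes only.

Until Proposition~\ref{prop:segment}, a circuit means a circuit of a slab ansatz with $d\ge1$.
A \emph{path} is a continuous curve of parameters, at some fixed depth, that starts with all angles zero.
All Hamiltonians are periodic and of finite range.
We write $e^{-itG}\omega$ for the state $\omega$ evolved by the \emph{flow} of $G$.
Let $\g$ be the real Lie algebra generated by the layers under $i[\cdot,\cdot]$.
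We use two standard facts, justified in Appendix~\ref{app:flows}.
\begin{itemize}
\item[(F1)] A closed set of states that is invariant under the flows of some Hamiltonians is invariant under the flows of the Lie algebra that they generate.
The evolution under a continuous family $G(t)$ in a finite-dimensional subspace of $\g$ is a limit of paths, uniformly on bounded time intervals for each observable.
\item[(F2)] Let $G$ be a sum of commuting terms, and let $\mathcal V$ be a space of Hamiltonians stable under $i[G,\cdot]$.
Then conjugation by $e^{-itG}$ preserves $\mathcal V$.
The complexification $\mathcal V_\C$ contains the $\ad_G$-eigencomponents of its elements.
Passing to such components is called \emph{filtering} by $G$.
\end{itemize}

We need to act on one part of a mixture while leaving its vacuum part alone.
Write $\omega\steer\omega'$ if, for all neighborhoods $\mathcal U$ of $\omega_0$ and $\mathcal U'$ of $\omega'$, there is a path $(V_s)_{s\in[0,1]}$ with
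\begin{equation}
V_s\omega_0\in\mathcal U\ \text{ for all }s,\qquad V_1\omega\in\mathcal U' .
\end{equation}
For fixed $\omega$, the set of such $\omega'$ is closed.
The relation is transitive: choose the later path $V'_s$ first, choose the earlier path $V_s$ accurately enough for it, and use $V'_sV_s$.

Let $\bar\omega$ denote the average of a periodic state over translations.
Circuits commute with translations, so $\omega\steer\omega'$ implies $\bar\omega\steer\bar\omega'$ for periodic states.
Finally, suppose that $\omega\steer\omega'$.
For any state $\zeta$ and any convex weights $a_i$, passing to a convergent subsequence of the states $V_1\zeta$ gives a state $\zeta'$ with
\begin{equation}\label{eq:mix}
a_0\omega_0+a_1\omega+a_2\zeta\ \steer\ a_0\omega_0+a_1\omega'+a_2\zeta'.
\end{equation}

\section{Periodic controls from uniform layers}\label{sec:control}

In this section, we show that uniform layers can act as periodic layers on a state that already has periodic order.
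We single out one infinite axis, write $j$ for the coordinate along it, and write $H^\alpha$ for its layers.
The other infinite coordinates are suppressed, and every sum over $j$ includes them.

Fix an odd period $\ell=2m+1\ge3$.
Let $\Gamma_\ell$ be the group generated by $j\mapsto-j$, $j\mapsto j+\ell$, and the translations and reflections along the other infinite axes.
Fix a sheet $b_0$.
The \emph{comb} $\chi_\ell$ is the basis state that equals $1$ on the sites of this sheet with $j\equiv\pm1\pmod\ell$, and $0$ elsewhere.
It is $\Gamma_\ell$-invariant.

\subsection{Long-range couplings and their mean-field limit}

Let $T_\alpha=e^{-i\pi H^\alpha/4}$.
Up to a phase, conjugation by $T_\alpha$ multiplies a Pauli string by all terms of $H^\alpha$ that anticommute with it.
Conjugating by $T_x$ and then by $T_y$ therefore gives, up to signs,
\begin{equation}
Y_0X_1\mapsto X_{-1}Y_0\mapsto Y_{-2}X_{-1},\qquad X_0Y_1\mapsto Y_1X_2\mapsto X_2Y_3 .
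\end{equation}
These two operators are gliders of the Clifford automaton $E=T_yT_x$, in the terminology of Ref.~\cite{gutschow}.
Their product is $Z_0Z_1$.
Conjugating $H^z$ by powers of $E$ separates them, so (F2) gives
\begin{equation}\label{eq:split}
\sum_{b,j}(Y_jX_{j+1})(X_{j+r}Y_{j+r+1})\in\g\qquad\text{for all }r\in4\Z\setminus\{0\}.
\end{equation}
Let $Q_j=\sigma^+_j\sigma^+_{j+1}$.
Filtering Eq.~\eqref{eq:split} by $F_b$ shows that, on each sheet separately,
\begin{equation}\label{eq:QQ}
\sum_jQ_jQ_{j+r}\in\g_\C\qquad\text{for all }r\in4\Z\setminus\{0\}.
\end{equation}
Averaging such couplings over $r$ replaces one of the two factors by its expectation value.

\begin{lemma}\label{lem:mf}
Let $\omega$ have exponentially decaying correlations, and let $K$ be a Hamiltonian.
Let $A_j,B_j$ be the translates of two operators on a bond $(j,j+1)$ of one sheet, with expectation values $a_j(t),b_j(t)$ in $e^{-itK}\omega$.
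For a fixed $\ell\ge1$ and for $R=1,2,\dots$, let
\begin{equation}
M_R(t)=\sum_j\ \sum_{r\in\{\pm4,\pm8,\dots,\pm4\ell R\}}f_r(t)A_jB_{j+r}+\hc,
\end{equation}
where the $f_r$ are continuous and uniformly $O(1/R)$ on $[0,t_f]$.
Suppose that
\begin{equation}\label{eq:selfconsistent}
\sum_{j,r}f_r(t)\bigl[b_{j+r}(t)A_j+a_j(t)B_{j+r}\bigr]+\hc=K\qquad\text{for all }t\in[0,t_f].
\end{equation}
Then, as $R\to\infty$, the evolution of $\omega$ under $M_R$ converges to $e^{-itK}\omega$, uniformly on $[0,t_f]$.
\end{lemma}

The proof is in Appendix~\ref{app:mf}.
We apply the lemma to the modulated Hamiltonians
\begin{equation}\label{eq:K}
K=c\sum_j\cos\bigl(k(j+\tfrac12)\bigr)Q_j+\hc,\qquad c\in\C\setminus\{0\},\quad k\in\tfrac{2\pi}{\ell}\{1,\dots,m\},
\end{equation}
each of which acts on a single sheet.
Let $\n$ be the Lie algebra generated by all $V^{-1}KV$, where $V$ is a circuit.
Differentiating with respect to the angles of $V$ shows that $\n$ is an ideal of the Lie algebra $\g+\n$.

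The Hamiltonians $F_b$, $H^z_\mu$ and $H^x_\mu+H^y_\mu$ fix the vacuum, and we call them \emph{passive}.
Let $\q\subseteq\g+\n$ be the Lie algebra generated by $\n$ and the passive Hamiltonians.
Let $\Orb_\ell$ be the closure of the orbit of $\chi_\ell$ under the flows of $\q$.

\begin{proposition}\label{prop:control}
We have $\chi_\ell\steer\omega$ for every $\omega\in\Orb_\ell$.
\end{proposition}

\begin{proof}
\emph{One flow.}
If $G$ is passive, then $\omega\steer e^{-itG}\omega$ for every $\omega$, by (F1).
Now let $K$ be as in Eq.~\eqref{eq:K}, let $V$ be a circuit, and let $\omega$ be $\Gamma_\ell$-invariant with exponentially decaying correlations.
We claim that
\begin{equation}\label{eq:oneflow}
\omega\steer V^{-1}e^{-itK}V\omega\quad\text{for all }t,\text{ provided that $K$ has nonzero energy density in }V\omega .
\end{equation}
We may assume $t>0$, since $c$ can be replaced by $-c$.
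Let $a_j(t)$ be the expectation value of $Q_j$ in $e^{-itK}V\omega$, and put
\begin{equation}
\hat a(t)=\frac1\ell\sum_{i=0}^{\ell-1}\cos\bigl(k(i+\tfrac12)\bigr)a_i(t).
\end{equation}
The energy density of $K$ is $2\,\mathrm{Re}[c\,\hat a(t)]$.
It is conserved, so $\hat a(t)$ never vanishes.
Take $A_j=B_j=Q_j$ and
\begin{equation}
f_r(t)=\frac{c\cos(kr)}{4\ell R\,\hat a(t)} .
\end{equation}
Since $\ell$ is odd, $r$ takes each residue modulo $\ell$ exactly $2R$ times.
Reflection symmetry gives $a_j=a_{-1-j}$.
Hence $\sum_rf_ra_{j\pm r}=\frac c2\cos(k(j+\frac12))$, which is Eq.~\eqref{eq:selfconsistent}.
By Lemma~\ref{lem:mf}, $M_R$ carries $V\omega$ to $e^{-itK}V\omega$ in the limit.

The state $V\omega_0$ is translation invariant, and $\sum_rf_r=0$.
Lemma~\ref{lem:mf} with $K=0$ thus shows that the same $M_R$ leaves $V\omega_0$ unchanged in the limit, at all intermediate times.
Finally, $V^{-1}M_R(t)V\in\g$ by Eq.~\eqref{eq:QQ} and (F2).
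Together with (F1), this proves Eq.~\eqref{eq:oneflow}.

\emph{The proviso can be met.}
For each $K$ there is a circuit $V$ such that $K$ has nonzero energy density in $V\chi_\ell$.
Filtering by the sheet fields shows that $XX+YY$ between two adjacent sheets lies in $\g$.
These flows move the comb to the sheet $b$ on which $K$ acts.
Next, evolve for a short time under $H^x$.
If $z_j=\pm1$ is the value of $Z_j$ in the comb, the initial derivative of $\langle Q_j\rangle$ is $-i(z_j+z_{j+1})/2$.
The initial derivative of $\hat a$ is therefore $(4i/\ell)\cos(k/2)\cos k$, which is nonzero because $\ell$ is odd.
A rotation by $F_b$ then adjusts the phase of $\hat a$.
By (F1), a circuit approximates this sequence well enough.

\emph{Many flows.}
Apply to $\chi_\ell$ a finite product of passive flows and flows $V_i^{-1}e^{-it_iK_i}V_i$.
All intermediate states are $\Gamma_\ell$-invariant, and their correlations decay exponentially by the Lieb--Robinson bound~\cite{lr}.
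Pad each $V_i$ with sufficiently many zero blocks, and regard all times and all angles as variables.

The energy density that appears in Eq.~\eqref{eq:oneflow} for the $i$th factor is an analytic function of these variables, by Lemma~\ref{lem:analytic} in Appendix~\ref{app:flows}.
It is not identically zero, because we can set all times to zero and choose $V_i$ as in the previous step.
All these densities are therefore nonzero on a dense set of parameters.
Since $\steer$ is transitive and closed, $\chi_\ell\steer\omega$ for every $\omega$ in the closure of the states so obtained.
By (F1), this closure is $\Orb_\ell$.
\end{proof}

\subsection{Cutting the lattice}

For a local operator $O$, let $\orb{O}$ be the sum of its distinct images under $\Gamma_\ell$.
The sites of a sheet fall into the classes $j=0,\dots,m$.
Both ends of the bond $(m,m+1)$ belong to class $m$.
The following lemma is proved in Appendix~\ref{app:algebra}.

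\begin{lemma}\label{lem:algebra}
\begin{itemize}
\item[(a)] On each sheet, $\orb{Q_j}\in\n_\C$ for $0\le j\le m$, and $\orb{Z_j}\in\n$ for $1\le j\le m$.
Moreover, $\orb{X_jX_{j+1}}$ and $\orb{Y_jY_{j+1}}$ lie in $\n$ for $0\le j<m$.
\item[(b)] The sum of $\orb{Z_jZ_{j+1}}$ over all sheets lies in $\q$ for $0\le j<m$.
\item[(c)] If $\ell=3$, then $\orb{Z_0Z_r}\in\n$ on each sheet for $r=1,4,7,\dots$.
\item[(d)] The vacuum lies in $\Orb_\ell$.
\end{itemize}
\end{lemma}

These controls suffice to lower the number of infinite directions by one.

\begin{proposition}\label{prop:cut}
Suppose that $d=1$, or that every slab ansatz with $d-1$ infinite axes prepares a dense subset of its symmetric states.
Then for every $\rho\in\Sym$ there are $\xi_\ell\in\Orb_\ell$ such that $\bar\xi_\ell\to\rho$ as $\ell\to\infty$.
\end{proposition}

\begin{proof}
Call the planes $j\equiv0\pmod\ell$ walls.
The other sites form disjoint chambers, namely the images under $\Gamma_\ell$ of the slab $(\mathcal B\times\{1,\dots,m\})\times\Z^{d-1}$.
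For each layer of the ansatz on this smaller slab, $\q$ contains the sum of its copies in all chambers, up to a wall term that fixes the vacuum.
For the sheet fields and the layers along the distinguished axis, this is Lemma~\ref{lem:algebra}(a,b).

The remaining layers do not couple different values of $j$.
The passive combinations $H^z_\mu$ and $H^x_\mu+H^y_\mu$ lie in $\q$ as they stand.
Let $G$ be $H^x_\mu-H^y_\mu$ or, if present, $F^x$.
Let $Z_{\rm ch}\in\n$ be the sum of $Z$ over all chambers.
The restriction of $G$ to the chambers is a multiple of $[Z_{\rm ch},[Z_{\rm ch},G]]$, which lies in $\n$.

Since $\omega_0\in\Orb_\ell$, we can therefore leave the walls in the vacuum and put into every chamber a copy of any one state that the smaller ansatz approximates.
If $d\ge2$, we choose the restriction of $\rho$.
By the symmetry of $\rho$, each observable inside a chamber then has the correct value.
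Only a fraction $O(1/\ell)$ of the translates of a local observable fail to lie inside a chamber, and the claim follows.

If $d=1$, a chamber is a finite box, which we may assume has at least five sites.
Filtering by the single-site fields gives $XX$ and $YY$ on each bond.
These generate all spin flips on sets of even size.
Different pairs $Z_aZ_{a'}$ transform under different characters of this group of flips, so averaging isolates $ZZ$ on each bond.
We then have swaps, and hence all three couplings on every pair of sites.
Fix one site $*$.
In the even-parity sector, $Z_a$ and $X_aX_*$ act as the Pauli operators of the other qubits.
Together with $Z_aZ_{a'}$ they form a universal set, so every even pure state is reached.
If $F^x$ is a layer, filtering gives each $X_a$, and every pure state is reached.

Now divide the chamber into $\lfloor(m-1)/s\rfloor$ segments of length $s$.
Diagonalize the reduced density matrix of $\rho$ on a segment, using eigenvectors of definite parity if $\prod Z$ is a symmetry.
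Assign these eigenvectors to the segments, with frequencies that tend to the eigenvalues as $m\to\infty$.
A leftover site makes the total parity even if this is required.
After averaging over translations, the error on a fixed local observable is $O(1/s)+o(1)$.
Letting $s$ grow slowly with $m$ completes the proof.
\end{proof}

\section{Breaking the translation symmetry}\label{sec:seed}

The previous section assumed that a comb is present.
A uniform circuit cannot prepare a comb, but it can locally approximate a mixture of its translates.
We use a Clifford circuit to stretch a single $Z$ into a very long Pauli string whose bit flips form a comb.
A small rotation generated by the translates of this string then scatters large comb-shaped domains over the vacuum.

Let $\chi$ be a mixture of basis states.
Define $\Poi_\tau(\chi)$ as the distribution of the sum modulo two of a Poisson number, with mean $\tau$, of independent samples from $\chi$.
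For $Z_S=\prod_{i\in S}Z_i$ we have
\begin{equation}\label{eq:poisson}
\Poi_\tau(\chi)(Z_S)=e^{-\tau(1-\chi(Z_S))}.
\end{equation}
The three translates of $\chi_3$ sum to zero modulo two, so $\bar\chi_3(Z_S)\in\{1,-\frac13\}$.
It follows that
\begin{equation}\label{eq:eta}
\Poi_\tau(\bar\chi_3)=(1-\eta)\omega_0+\eta\bar\chi_3,\qquad\eta=\tfrac34(1-e^{-4\tau/3}).
\end{equation}
The weight $\eta$ reaches $1/2$ at some $\tau<1$.

\begin{proposition}\label{prop:seed}
\begin{itemize}
\item[(a)] For every finite $\Lambda$ and $\epsilon>0$ there is $G\in\g$ such that
$\|e^{-i\sqrt\tau G}\omega_0-\Poi_\tau(\bar\chi_3)\|_\Lambda\le\epsilon$ for all $\tau\in[0,1]$.
\item[(b)] Let $\ell$ be an odd multiple of $3$, and let $\chi'_\ell$ be the average of $\chi_\ell$ over translations by multiples of $3$.
Then $\Poi_\tau(\chi'_\ell)\in\Orb_3$ for all $\tau\in[0,1]$.
\end{itemize}
\end{proposition}

Appendix~\ref{app:seed} gives the proof.
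Part (a) creates period three from the uniform layers.
Part (b) uses the period-three controls to create an arbitrarily long period.

\section{Approximating symmetric states by the HVA}\label{sec:main}

We now combine the three propositions.

\begin{proposition}\label{prop:segment}
Consider a slab ansatz with $d\ge1$.
For every $\rho\in\Sym$, finite $\Lambda$ and $\epsilon>0$, there is a path $(U_t)_{t\in[0,1]}$ such that
\begin{equation}
\|U_t\omega_0-(1-t)\omega_0-t\rho\|_\Lambda\le\epsilon\qquad\text{for all }t .
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $d$, so Proposition~\ref{prop:cut} applies.

\emph{A small step.}
Fix $\tau\in(0,1]$, and let $\ell$ be an odd multiple of $3$.
Propositions~\ref{prop:control} and~\ref{prop:seed}(b), followed by averaging over translations, give
\begin{equation}
\bar\chi_3\ \steer\ e^{-\tau}\omega_0+\tau e^{-\tau}\bar\chi_\ell+(1-e^{-\tau}-\tau e^{-\tau})\zeta
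\end{equation}
for some state $\zeta$.
The last weight is at most $\tau^2/2$.
Propositions~\ref{prop:control} and~\ref{prop:cut} give $\bar\chi_\ell\steer\bar\xi_\ell$ with $\bar\xi_\ell\to\rho$.
We apply Eq.~\eqref{eq:mix} and let $\ell\to\infty$ along a subsequence.
This yields a state $\rho'$ with
\begin{equation}\label{eq:small}
\bar\chi_3\steer\rho',\qquad\|\rho'-(1-\tau)\omega_0-\tau\rho\|\le2\tau^2 .
\end{equation}

Consider the following path.
First run a path $V_s$ that realizes Eq.~\eqref{eq:small}.
During this stage the state stays near $\omega_0$.
Then keep $V_1$ fixed.
In further blocks that act before $V_1$, run a path that approximates the flow of Proposition~\ref{prop:seed}(a), until $\eta=1/2$ in Eq.~\eqref{eq:eta}.
During this stage the state is near $(1-\eta)\omega_0+\eta\rho'$.

Put $\lambda=\tau/2$.
For every $\rho\in\Sym$ and every finite region $\Lambda'$, we have obtained a path $W_s$ with
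\begin{equation}\label{eq:round}
\|W_s\omega_0-\omega_0\|_{\Lambda'}\le5\lambda\ \text{ for all }s,\qquad
\|W_1\omega_0-(1-\lambda)\omega_0-\lambda\rho\|_{\Lambda'}\le5\lambda^2 .
\end{equation}
These bounds depend on neither $\rho$ nor $\Lambda'$, which allows us to iterate.

\emph{Iteration.}
Let $U^{(0)}=1$.
Given the circuit $U^{(n)}$, apply Eq.~\eqref{eq:round} to the target $(U^{(n)})^{-1}\rho\in\Sym$, with $\Lambda'$ the light cone of $\Lambda$ under $U^{(n)}$.
Set $U^{(n+1)}=U^{(n)}W_1$.
Then
\begin{equation}
\|U^{(n+1)}\omega_0-(1-\lambda)U^{(n)}\omega_0-\lambda\rho\|_\Lambda\le5\lambda^2 .
\end{equation}
Let $t_n=1-(1-\lambda)^n$ and $\delta_n=\|U^{(n)}\omega_0-(1-t_n)\omega_0-t_n\rho\|_\Lambda$.
We have $\delta_0=0$ and $\delta_{n+1}\le(1-\lambda)\delta_n+5\lambda^2$, so $\delta_n\le5\lambda$ for all $n$.

Traverse $U^{(n)}W_s$ during the interval $[t_n,t_{n+1}]$, whose length is at most $\lambda$.
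Once $1-t_n\le\lambda$, keep the parameters fixed.
The resulting path has finite depth, and its error never exceeds $5\lambda+5\lambda+2\lambda$.
It suffices to take $\lambda\le\epsilon/12$.
\end{proof}

Our main results follow by returning to the lattice $\Z^D$.

\begin{theorem}[Local completeness]\label{thm:complete}
Consider (A1), (A2) or (A3) in any dimension $D\ge1$.
For every finite $\Lambda$ and $\epsilon>0$ there is a depth $p$ such that every $\rho\in\Sym$ satisfies
\begin{equation}
\|\omega_\theta-\rho\|_\Lambda\le\epsilon
\end{equation}
for some parameters $\theta$ of depth $p$.
\end{theorem}

\begin{theorem}[Straight paths]\label{thm:path}
Consider (A2) or (A3) in any dimension $D\ge1$.
For every depth $p$, finite $\Lambda$ and $\epsilon>0$ there is a depth $p'$ with the following property.
For all parameters $\theta_0$ of depth $p$ and every $\rho\in\Sym$, there is a continuous curve $\theta(t)$ of depth $p'$, starting at $\theta_0$ padded with zero blocks, such that
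\begin{equation}
\|\omega_{\theta(t)}-(1-t)\omega_{\theta_0}-t\rho\|_\Lambda\le\epsilon\qquad\text{for all }t\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Ansatz (A2) is the slab ansatz with $d=D$.
Apply Proposition~\ref{prop:segment} to the target $U(\theta_0)^{-1}\rho$ and to the light cone of $\Lambda$, and use the circuits $U(\theta_0)U_t$.

For (A3), the layers $H^x_\mu$ and $H^y_\mu$ are conjugates of $H^z_\mu$ by global rotations.
The layers of (A3) therefore generate the same $\g$ as the slab ansatz with $F^x$, and by (F1) they approximate its paths.
Let $V$ be a circuit of field layers that maps $|0\cdots0\rangle$ to $|{+}\cdots{+}\rangle$.
During an arbitrarily short interval of $t$, we can deform zero blocks into $VV^{-1}$ while their product stays equal to $1$.
We then use $U(\theta_0)VU_tV^{-1}$, where $U_t$ has the target $(U(\theta_0)V)^{-1}\rho$.

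Extra blocks that achieve the error $\epsilon/2$ for one pair $(\theta_0,\rho)$ achieve the error $\epsilon$ for all nearby pairs.
The angles are periodic and $\Sym$ is compact, so a single $p'$ serves all pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
By compactness, it suffices to show that the states $\omega_\theta$ of all depths are dense in $\Sym$.
For (A2) and (A3), this is Theorem~\ref{thm:path} at $t=1$.

For (A1), apply $X$ to one sublattice.
This changes the signs of $H^y_\mu$ and $H^z_\mu$, and it preserves $\Sym$.
It turns the initial state into the equal mixture of $\omega_0$ and its image under $\prod X$.
Circuits and targets are invariant under $\prod X$, so it suffices to approximate each $\rho\in\Sym$ starting from $\omega_0$.
Such a $\rho$ is also symmetric for (A2).
We therefore only need to show that the layers $H^\alpha_\mu$ alone approximate every output of (A2).

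Along an axis $\mu$, let $A_j=Y_jX_{j+1}$, $B_j=X_jY_{j+1}$ and $K_\mu=\sum_j(A_j+B_j)$.
In a state invariant under translations and reflections, all $A_j$ and $B_j$ have a common expectation value $a$, which the flow of $K_\mu$ conserves.
If $a\ne0$, then Eq.~\eqref{eq:selfconsistent} holds for $K=\pm K_\mu$ with $\ell=1$ and $f_r=\pm1/(4aR)$.
The derivation of Eq.~\eqref{eq:split} used no field layer.
By Lemma~\ref{lem:mf} and (F1), the layers $H^\alpha_\mu$ thus approximate the flow of $K_\mu$ on any such state with exponentially decaying correlations.

A short evolution of $\omega_0$ under $H^x_\mu$ gives $a\neq0$.
The analyticity argument of Proposition~\ref{prop:control} now shows that we can approximate any product of circuits and flows of the $K_\mu$, applied to $\omega_0$.
By (F1), the same holds for flows in the linear span of the $H^\alpha_\mu$ and the $K_\mu$.
This span is invariant under global rotations about $z$.
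In a circuit of (A2), move all field layers to the right, where they fix $\omega_0$.
What remains is a product of flows in this span.
\end{proof}

Two comments are in order.
First, Theorem~\ref{thm:complete} is an exact characterization, because every limit of outputs is symmetric.
Thus these circuits obey no hidden local conservation law, even though the XYZ chain is integrable at every fixed coupling.
Second, the interactions matter.
Without $F^z$, the ansatz (A3) with $D=1$ prepares only fermionic Gaussian states, and the conclusion fails.

\section{Consequences for the variational quantum eigensolver}\label{sec:vqe}

Let $\mathcal H_N$ be the sum of the translates of a local term $h$ on a torus with $N=L^D$ sites and even $L$.
Assume that $\mathcal H_N$ has the symmetries of the ansatz.
It need not be a combination of the layers.
Let $C_N(\theta)=\langle\mathcal H_N\rangle/N$ be the cost function, and let $e_0$ be the thermodynamic limit of the ground-state energy per site.

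At a fixed depth, $C_N(\theta)=\omega_\theta(h)\ge e_0$ for all large $N$.
Any limit point $\rho$ of the symmetrized ground states lies in $\Sym$ and satisfies $\rho(h)=e_0$.
Applying the two theorems to this $\rho$ gives the following statements.

\begin{corollary}\label{cor:energy}
For (A1), (A2) and (A3), and every such Hamiltonian,
\begin{equation}
\lim_{p\to\infty}\ \lim_{N\to\infty}\ \min_\theta C_N(\theta)=e_0 .
\end{equation}
The convergence in $p$ is uniform over all such $h$ with a given support and $\|h\|\le1$.
The minimizing angles can be chosen independently of $N$ for large $N$.
\end{corollary}

\begin{corollary}\label{cor:barrier}
For (A2) and (A3), every such Hamiltonian, and all $p$ and $\epsilon>0$, there is a depth $p'$ such that the following holds for all large $N$.
Every $\theta_0$ of depth $p$ is joined at depth $p'$ to a point with $C_N\le e_0+\epsilon$, by a curve on which $C_N\le C_N(\theta_0)+\epsilon$.
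\end{corollary}

Fix a depth at which the minimum in Corollary~\ref{cor:energy} is below $e_0+\epsilon$.
The cost is then the same trigonometric polynomial for all large $N$.
Uniformly random angles are $\epsilon$-optimal with a positive probability that is independent of $N$.
Their mean squared gradient is a positive constant, unless the cost is constant and every point is already $\epsilon$-optimal.
At any fixed accuracy per site, one and the same circuit therefore contains a solution and has no barren plateau.

Such a solution also fits the block constraint of Ref.~\cite{pk}, in which the angles are nonnegative and sum to $T=c/N$ in each block.
Round each angle to a multiple of $T$ in $[0,\pi]$, which changes the cost by $O(1/N)$.
Then divide each layer into blocks in which a single angle equals $T$ and the others vanish.
The constrained ansatz thus reaches any fixed accuracy with $O(N)$ blocks, which is the scaling used in the eigensolver simulations of Ref.~\cite{pk}.

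\section{Conclusion}\label{sec:conclusion}

We showed that the XYZ and mixed-field Ising ans\"atze, with separate angles for each axis, locally approximate all symmetric states at a size-independent depth.
No spectral gap is needed, and the target need not belong to the phase of the initial state.
For (A2) and (A3), a size-independent number of extra blocks also opens a descent to nearly optimal energy density with an arbitrarily small barrier.

Several questions remain open.
Our proof takes nested limits and gives no useful bound on the depth as a function of the accuracy, so the size-independent constants above may be very poor.
We have not shown that gradient descent follows the curves of Theorem~\ref{thm:path}, and we have not proved that theorem for (A1).
For $D\ge2$, the gliders require separate angles for the axes.
The two-dimensional circuit of Ref.~\cite{pk}, which ties these angles together, is therefore not covered.
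Finally, we claim no quantum advantage, since the energy density can be approximated classically to any fixed accuracy~\cite{bansal}.
A quantitative form of Theorem~\ref{thm:complete} would be the first step towards accuracies that improve with the system size.

\appendix
\numberwithin{equation}{section}

\section{Flows on the infinite lattice}\label{app:flows}

A periodic finite-range Hamiltonian $G$ generates a strongly continuous group of automorphisms, and the local observables form a core for its generator $\delta_G=i[G,\cdot]$~\cite[Sec.~6.2.1]{br}.
We use Chernoff's product formula~\cite[Sec.~3.1]{br} in the following form.
If contractions $\mathcal F(t)$ satisfy $\mathcal F(0)=1$ and $\mathcal F'(0)=\delta_G$ on a core, then $\mathcal F(t/n)^n\to e^{t\delta_G}$ strongly, uniformly for bounded $t\ge0$.

Take $\mathcal F(t)=e^{t\delta_1}e^{t\delta_2}$ for a sum, and $\mathcal F(t)=e^{\sqrt t\delta_1}e^{\sqrt t\delta_2}e^{-\sqrt t\delta_1}e^{-\sqrt t\delta_2}$ for a commutator.
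In both cases the angles are continuous in $t$ and vanish at $t=0$.
Induction over sums and commutators proves (F1) for a constant $G$.
A continuous $G(t)$ is handled by a piecewise constant approximation.

If the terms of $G$ commute, the iterated commutators of $G$ with a fixed Hamiltonian have a bounded range and a common period.
They span a finite-dimensional space on which $\ad_G$ is diagonalizable.
This proves (F2).

The next lemma rests on Araki's estimate for one-dimensional systems~\cite{araki}.

\begin{lemma}\label{lem:analytic}
Suppose that each of $G_1,\dots,G_n$ consists of one-site terms and nearest-neighbor terms along a single axis, which may differ from one $G_i$ to another.
For every state $\omega$ and every local $O$, the function $(e^{-it_nG_n}\cdots e^{-it_1G_1}\omega)(O)$ extends to an entire function of $(t_1,\dots,t_n)$.
\end{lemma}

\begin{proof}
For an expansion $O=\sum_Pc_PP$ in Pauli strings and for $\gamma\ge1$, put $|O|_\gamma=\sum_P|c_P|\gamma^{|P|}$, where $|P|$ is the weight of $P$.
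These norms are submultiplicative.
Let $G$ be one of the $G_i$, and consider a string supported in an interval of $s+1$ sites along its axis.
The map $\ad_G$ produces strings in the same interval with total absolute coefficient at most $C(s+1)$.
It also produces strings in intervals one site longer, with total absolute coefficient at most $C$.
A one-site Pauli operator $P$ therefore satisfies
\begin{equation}
\sum_{k\ge0}\frac{|t|^k}{k!}\,|\ad_G^kP|_\gamma
\le\sum_{k\ge s\ge0}\frac{(C|t|)^k}{k!}\binom ks(s+1)^{k-s}\gamma^{s+1}
=\sum_{s\ge0}\frac{(C|t|)^s}{s!}\bigl(\gamma e^{C|t|}\bigr)^{s+1}=:\gamma'<\infty .
\end{equation}
The evolution of a string is the product of the evolutions of its factors.
Hence $|e^{it\ad_G}O|_\gamma\le|O|_{\gamma'}$ for all complex $t$.
Applying this bound $n$ times shows that the power series in $(t_1,\dots,t_n)$ converges absolutely everywhere.
\end{proof}

\section{Proof of Lemma~\ref{lem:mf}}\label{app:mf}

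Let $\alpha_t$ and $\beta_t$ be the Heisenberg evolutions under $M_R$ and $K$, and let $\Omega$ be the GNS vector of $\omega$.
Constants may depend on $t_f$ but not on $R$.
By Eq.~\eqref{eq:selfconsistent}, up to a scalar,
\begin{equation}
M_R-K=\sum_{j,r}f_r\,(A_j-a_j)(B_{j+r}-b_{j+r})+\hc
\end{equation}
Define the fluctuations
\begin{equation}
\Phi_j=\sum_rf_r(B_{j+r}-b_{j+r}),\qquad\Psi_j=\sum_rf_r(A_{j-r}-a_{j-r}).
\end{equation}
Let $v(t)$ be the supremum of $\|\alpha_t(\Xi(t))\Omega\|$ over all $j$ and all $\Xi\in\{\Phi_j,\Psi_j,\Phi_j^\dagger,\Psi_j^\dagger\}$.

Let $O$ be local, and let $O'=\beta_u(O)$ with $0\le u\le t_f$.
Then
\begin{equation}
[M_R-K,O']=\sum_j\Bigl([A_j,O']\Phi_j+\Psi_j[B_j,O']+[A_j^\dagger,O']\Phi_j^\dagger+\Psi_j^\dagger[B_j^\dagger,O']\Bigr).
\end{equation}
By the Lieb--Robinson bound, $O'$ has exponentially decaying tails.
Hence $\sum_j\|[A_j,O']\|$, $\sum_j\|[B_j,O']\|$ and $\sum_{i,j}\|[A_i,[B_j,O']]\|$ are bounded, and so are their versions with adjoints.
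Since $f_r=O(1/R)$, moving every $\Psi_j$ and $\Psi_j^\dagger$ to the right costs $O(1/R)$ in norm.

Duhamel's formula reads
\begin{equation}
\alpha_t(O)-\beta_t(O)=\int_0^t\alpha_s\bigl(i[M_R(s)-K,\beta_{t-s}(O)]\bigr)\,ds .
\end{equation}
It therefore gives
\begin{equation}\label{eq:duhamel}
\|(\alpha_t(O)-\beta_t(O))\Omega\|\le C_O\int_0^t\bigl(v(s)+R^{-1}\bigr)\,ds,
\end{equation}
with one constant $C_O$ for all translates of $O$.

Each fluctuation $\Xi(t)$ is a sum of $2\ell R$ terms with coefficients $O(1/R)$.
These terms have mean zero in the state $e^{-itK}\omega$, whose correlations decay exponentially, uniformly for $t\le t_f$.
Thus $\|\beta_t(\Xi(t))\Omega\|=O(R^{-1/2})$.
We apply Eq.~\eqref{eq:duhamel} to each term of $\Xi(t)$ and use $\sum_r|f_r|=O(1)$.
The result is
\begin{equation}
v(t)\le CR^{-1/2}+C\int_0^tv(s)\,ds .
\end{equation}
Gr\"onwall's inequality gives $v=O(R^{-1/2})$ on $[0,t_f]$.
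Inserting this into Eq.~\eqref{eq:duhamel} proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:algebra}}\label{app:algebra}

(a) Fix a sheet $b$.
The $m$ cosines in Eq.~\eqref{eq:K} span the $\Gamma_\ell$-invariant functions of mean zero on the bonds $(j,j+1)$.
Filtering $H^x$ by $F_b$ gives $\sum_jQ_j\in\g_\C$.
Hence every $\orb{Q_j}$ lies in $(\g+\n)_\C$.

For $1\le j\le m$, the bonds in $\orb{Q_j}$ are pairwise disjoint, and $[Q_j,Q_j^\dagger]=(Z_j+Z_{j+1})/2$.
These commutators give $\orb{Z_m}$, and $\orb{Z_j}+\orb{Z_{j+1}}$ for $1\le j<m$.
So $\orb{Z_1},\dots,\orb{Z_m}$ lie in $\g+\n$.
Subtracting them from $F_b$ shows that $\orb{Z_0}$ does too.

For $j\ge1$, a combination $\orb{Q_0}-c_j\orb{Q_j}$ with $c_j\in\{1,2\}$ has mean zero, and so it lies in $\n_\C$.
Its commutator with $\orb{Z_0}$ is a nonzero multiple of $\orb{Q_0}$.
Since $\n$ is an ideal, $\orb{Q_0}\in\n_\C$, and then every $\orb{Q_j}\in\n_\C$.
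The commutators above now give $\orb{Z_j}\in\n$ for $1\le j\le m$.
For $0\le j<m$, applying $\ad_{\orb{Z_j}}^2\ad_{\orb{Z_{j+1}}}^2$ to $H^x$ and $H^y$ gives $16\orb{X_jX_{j+1}}$ and $16\orb{Y_jY_{j+1}}$.
Both lie in $\n$ because $\orb{Z_{j+1}}$ does.

(b) In this part all operators are summed over the sheets.
By (a), $H^x-H^y=2\sum_j(Q_j+Q_j^\dagger)$ lies in $\n$, so $H^x\in\q$.
Subtracting the other bonds gives $\orb{X_mX_{m+1}}\in\q$.
The flow of $\orb{X_iX_{i+1}}$ for time $\pi/2$ flips the classes $i$ and $i+1$ if $1\le i<m$.
For $i=m$, it flips the class $m$.
A product of these flows therefore flips exactly the classes $j+1,\dots,m$.
Conjugating $H^z$ by this product changes the sign of $\orb{Z_jZ_{j+1}}$ and of no other term.
The difference lies in $\q$ by (F2).

(c) For $\ell=3$, the translates of the triple $\{-1,0,1\}$ are disjoint, so we may compute on a single triple.
Put $S^+=\sigma^+_{-1}+\sigma^+_1$.
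Filtering $\orb{X_0X_1}$ by $\orb{Z_0}$ and $\orb{Z_1}$ shows that $\orb{\sigma^\pm_0S^+}\in\n_\C$.
We have
\begin{align}
[\sigma_0^+S^+,\sigma_0^-S^+]&=2Z_0\sigma^+_{-1}\sigma^+_1,\\
[Z_0(Z_{-1}+Z_1),Z_0\sigma^+_{-1}\sigma^+_1]&=4\sigma^+_{-1}\sigma^+_1,\\
[Z_0\sigma^+_{-1}\sigma^+_1,\sigma^-_{-1}\sigma^-_1]&=\tfrac12Z_0(Z_{-1}+Z_1).
\end{align}
In the second line we use (b) and the ideal property.
It follows that $\orb{\sigma^+_{-1}\sigma^+_1}\in\n_\C$ and $\orb{Z_0Z_1}\in\n$.

The flow of $\sigma^+_i\sigma^+_{i'}+\hc$ for time $\pi/2$ exchanges $Z_i$ with $-Z_{i'}$.
Apply it first to the pairs $(1,2)+3\Z$ and then to the pairs $(-1,1)+3\Z$.
This sends $Z_j$ to $Z_{j\pm3}$ for $j\equiv\pm1\pmod3$, and it fixes $Z_j$ for $j\equiv0$.
It therefore maps $\orb{Z_0Z_r}$ to $\orb{Z_0Z_{r+3}}$.
The claim follows from (F2).

(d) On the sheet $b_0$, the flips generated by $\orb{X_iX_{i+1}}$ for $i=1,\dots,m-1$ move the ones of the comb to the bond $(m,m+1)$.
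The flow of $\orb{Q_m}+\hc$ then turns $|11\rangle$ into $|00\rangle$.\qed

\section{Proof of Proposition~\ref{prop:seed}}\label{app:seed}

\subsection{Small rotations by long strings}

We describe a Pauli string on the sheet $b_0$, up to a phase, by its $X$-part and its $Z$-part.
Both are Laurent polynomials over $\mathbb F_2$~\cite{gutschow}, and $u$ denotes the variable for the distinguished axis.
Let $P$ be a Hermitian string with $X$-part $\phi\ne0$.
Suppose that its translates $P_v$, with $v$ in a sublattice $\mathcal L\subseteq\Z^d$, commute with each other.
Put
\begin{equation}
\xi=e^{-i\vartheta\sum_vP_v}\omega_0 .
\end{equation}
In the Heisenberg picture, a Pauli string $O$ becomes $O\prod_v(\cos2\vartheta-i\sin2\vartheta\,P_v)$, where the product runs over the $P_v$ that anticommute with $O$.

The Laurent ring has no zero divisors.
Hence the $X$-part of any nonempty product of distinct $P_v$ extends over at least as many values of $j$ as $\phi$ does.
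If $O$ is shorter than this, only the empty product contributes to its expectation value.
For such $O$ we have $\xi(O)=0$ unless $O=Z_S$ for some set $S$, and
\begin{equation}\label{eq:cos}
\xi(Z_S)=(\cos2\vartheta)^{\nu(S)},
\end{equation}
where $\nu(S)$ is the number of $P_v$ that anticommute with $Z_S$.

We first spread $Z_0$ over the other infinite axes.
The rule for $T_x$ and $T_y$ shows that $E^w$ maps $Z_0$ to $Y_{-2w}Z\cdots ZY_{2w}$.
Let $W$ be the product of the corresponding circuits $E^w$ along the other $d-1$ infinite axes.
Then $WZ_0W^{-1}$ is the product of $Z$ over a box of side $4w-1$ in the plane $j=0$, times a string on $O(w^{d-2})$ sites of that plane.
For $d=1$ we have $W=1$, and there is no extra string.

In each part of the proposition we construct a Clifford circuit $C_n$ along the distinguished axis.
It has range $O(n)$ and commutes with translations by $\mathcal L$.
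Up to $O(1)$ sites, the $X$-part of $C_nZ_0C_n^{-1}$ consists of a bounded number of intervals of length $\Theta(n)$, each of which carries an $\mathcal L$-translate of the required comb.

Let $\chi$ be the average of this comb over $\mathcal L$, and take $P=C_nWZ_0W^{-1}C_n^{-1}$.
The translates of $P$ commute, because they are conjugates of distinct $Z$ operators by one circuit.
The $X$-part of $P$ consists of a bounded number of boxes carrying the comb, apart from $O(nw^{d-2}+w^{d-1})$ sites, where the first term is absent for $d=1$.
The boundaries of the boxes obey the same bound.
Let $\mathcal N=\Theta(nw^{d-1})$ be the number of points of $\mathcal L$ in the boxes.
Letting first $n\to\infty$ and then $w\to\infty$, we find
\begin{equation}
\nu(S)/\mathcal N\to\tfrac12\bigl(1-\chi(Z_S)\bigr).
\end{equation}
With $\vartheta=\sqrt{\tau/\mathcal N}$, Eqs.~\eqref{eq:cos} and~\eqref{eq:poisson} give $\xi\to\Poi_\tau(\chi)$, uniformly for $\tau\in[0,1]$.

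\subsection{Period three}

Take $\mathcal L=\Z^d$, and put $\kappa=u+u^{-1}$.
The circuit $T_xT_ze^{-i\pi F_{b_0}/4}$ acts on the column vector of $X$- and $Z$-parts by the matrix
\begin{equation}
\mathsf M=\begin{pmatrix}1&\kappa\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1+\kappa&1\end{pmatrix}
=\begin{pmatrix}1+\kappa+\kappa^2&\kappa\\1+\kappa&1\end{pmatrix}.
\end{equation}
Let $C_n$ be the $n$th power of this circuit, where $n$ is a power of two.
The Cayley--Hamilton identity is $\mathsf M^2=(\kappa+\kappa^2)\mathsf M+1$.
Squaring it repeatedly in characteristic two shows that $\mathsf M^n-(\kappa+\kappa^2)^{n-1}\mathsf M$ is a scalar matrix.
The $X$-part of the image of $Z_0$ is therefore
\begin{equation}
\kappa^n(1+\kappa)^{n-1}=(u^n+u^{-n})\,\psi,\qquad\psi=(1+\kappa)^{n-1}.
\end{equation}

The polynomial $\psi$ is supported on $|j|\le n-1$, its extreme coefficients equal $1$, and
\begin{equation}
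(u^{-1}+1+u)\,\psi=u^{-n}+1+u^n .
\end{equation}
Thus any three consecutive coefficients of $\psi$ sum to zero, unless they are centered at $0$ or $\pm n$.
On each half of its support, $\psi$ is consequently a translate of $011011\cdots$, which is the pattern of $\chi_3$.
The Hamiltonian $G=\mathcal N^{-1/2}C_nWF_{b_0}W^{-1}C_n^{-1}$ lies in $\g$ by (F2).
This proves part (a).

\subsection{Long periods}

Take $\mathcal L=3\Z\times\Z^{d-1}$, and let $\orb{\cdot}$ and $\n$ refer to period three on the sheet $b_0$.
For even $n$, define
\begin{equation}
J=e^{-i\pi\orb{X_0X_1}/4},\qquad\Delta=\prod_{s=1}^ne^{-i\pi\orb{Z_0Z_{1+\ell s}}/4},\qquad C_n=J\Delta J .
\end{equation}
By Lemma~\ref{lem:algebra}(a,c), $C_n$ is a product of flows of $\n$.
Up to phases, its three factors act as
\begin{equation}
Z_0\ \mapsto\ X_{-1}Z_0X_1\ \mapsto\ X_{-1}X_1\prod_{|s|\le n}Z_{\ell s}\ \mapsto\ Z_0\prod_{1\le|s|\le n}X_{\ell s-1}Z_{\ell s}X_{\ell s+1}.
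\end{equation}
The $X$-part of the result has the pattern of $\chi_\ell$.
The states $\xi=C_nWe^{-i\vartheta\orb{Z_0}}W^{-1}C_n^{-1}\omega_0$ therefore converge to $\Poi_\tau(\chi'_\ell)$.

It remains to show that the limit lies in $\Orb_3$.
Let $V$ be the circuit $We^{-i\vartheta F_{b_0}}W^{-1}$.
Since $\orb{Z_0}=F_{b_0}-\orb{Z_1}$, we have
\begin{equation}
V^{-1}\xi=(V^{-1}C_nV)\,\bigl(We^{i\vartheta\orb{Z_1}}W^{-1}\bigr)\,C_n^{-1}\omega_0 .
\end{equation}
Conjugation by a circuit preserves $\n$, so all three factors are products of flows of $\n$.
By Lemma~\ref{lem:algebra}(d), $V^{-1}\xi\in\Orb_3$.
As $n\to\infty$ at fixed $w$, we have $\vartheta\to0$, and $V$ tends to the identity on every local observable.
Hence $V^{-1}\xi$ has the same limit as $\xi$.
The set $\Orb_3$ is closed, and part (b) follows.\qed

\end{document}
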